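# Alternative Theorems and Hidden Convexity for Classes of Inequalities Closed under Substitution of Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gordan's theorem of the alternative holds for any number of convex inequalities, and for any number of quadratic inequalities given by Z-matrices. We determine when it holds throughout a class of continuous functions that contains the constants and is closed under nonnegative combinations and substitution of variables. Suppose that the variables range over a compact interval and that the one-variable members of the class separate points. Then the alternative holds for all finite systems if and only if the variables can be moved into a subinterval without increasing any member, and a single change of variable on that subinterval makes every member convex. No smoothness is assumed, and quadratic classes need no separation hypothesis. As a consequence, a quadratic class on $\mathbb R$ that contains $x^2$, allows positive rescaling of each variable and satisfies the alternative consists of convex functions or, up to $x\mapsto -x$, of functions given by Z-matrices. We also prove a dichotomy for classes generated by finitely many rational polynomials on a cube. If the alternative holds, approximate feasibility is decidable in time polynomial in the input size and the reciprocal of the relative accuracy. Otherwise it is NP-hard at a fixed accuracy.

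## 1 Introduction

A theorem of the alternative certifies that a system of strict inequalities has no solution by exhibiting a nonnegative combination that is nowhere negative. Multiplier characterizations of global optimality rest on such certificates. They always exist for convex inequalities [9]. For nonconvex quadratic inequalities they exist when there are two inequalities and may fail when there are three [13, 17].

Jeyakumar, Lee and Li [13, Theorem 5.2] showed that the number of quadratic inequalities need not be limited when the functions are given by Z-matrices. Kim and Kojima [14] obtained exact convex relaxations under related sign conditions. The underlying reason is that these functions become convex in the variables $u_i=x_i^2$. Related results hold for polynomials with the same sign structure [11] and for block-signed quadratic problems [5]. Convexity after a change of variable is studied more generally in [3, 16]. Recently, Guo, Guo and Li [10] derived alternative theorems for classes of polynomials satisfying an inequality of Jensen type.

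These results give sufficient conditions. In the other direction, Ruiz Galán [18] characterized the alternative for a given family by a weakening of Fan's convexlike property [8]. That condition concerns the joint values of the functions and does not describe the functions themselves. It leaves open whether anything other than a change of variable can produce an alternative theorem for arbitrarily many inequalities in arbitrarily many variables.

We study this question for classes in which a permitted function may be applied to any tuple of variables, as with convex functions and Z-matrices. Results that restrict the number of inequalities or the sparsity graph, such as those in [17, 19], lie outside this setting. The paper makes three contributions.

(i) For continuous functions on a compact interval whose one-variable members separate points, we prove that the alternative is equivalent to convexity after one change of variable on a subinterval into which all variables can be moved at no cost (Theorem 3.1). On an arbitrary interval, if the class contains a strictly increasing and a strictly decreasing function, the change of variable covers the whole interval (Corollary 3.1). For polynomial classes on a compact interval, with no separation hypothesis, we obtain a characterization by a family of curves (Theorem 3.2).

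(ii) We prove a converse of the Z-matrix theorem of [13]. Among quadratic classes on $\mathbb R$ that contain $x^2$ and allow positive rescaling of each variable, convexity and the Z-matrix condition, up to $x\mapsto-x$, are the only sources of the alternative (Theorem 4.1).

(iii) For classes generated by finitely many rational polynomials on a cube, we show that, unless P = NP, the alternative is exactly the boundary of tractability for approximate feasibility (Theorem 5.1). The closest earlier results are the dichotomy of Thapper and Živný [20] for minimizing a single sum over a finite domain, and the hardness theorem of Bodirsky, Jonsson and von Oertzen [4] for semialgebraic extensions of linear programming. The latter assumes that all linear constraints are available, which excludes the Z-matrix class.

The alternative easily yields an abstract mean for which every member of the class satisfies Jensen's inequality. This mean need not be continuous or satisfy any algebraic identity, so Aczél's characterization of quasi-arithmetic means [1] does not apply. We construct the change of variable by averaging, over all logarithmic scales, the second-order deviation of the mean from a midpoint. The construction is not effective, and the algorithm in (iii) does not use it.

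Section 2 contains the definitions and three preliminary lemmas. Section 3 proves the characterizations and applies them to global optimality conditions. Section 4 treats quadratic systems, and Section 5 proves the dichotomy.

## 2 Preliminaries on Classes of Functions

Each variable takes values in a nonempty metric space $D$. Maps defined on $D$, or on a power of $D$, are applied to vectors coordinatewise. For example, $M(x,y)=(M(x_1,y_1),\dots,M(x_n,y_n))$ for $x,y\in D^n$.

**Definition 2.1.** A ***class*** on $D$ is a family $\mathcal C=\bigcup_{n\ge1}\mathcal C_n$, where $\mathcal C_n$ is a convex cone of continuous real functions on $D^n$ containing the constants, with the following property. If $f\in\mathcal C_r$ and $i_1,\dots,i_r\in\{1,\dots,n\}$, then $x\mapsto f(x_{i_1},\dots,x_{i_r})$ belongs to $\mathcal C_n$. The smallest class containing a set $\Gamma$ is denoted by $\langle\Gamma\rangle$.

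**Definition 2.2.** A class has the ***Gordan property*** if, for all $n,m$ and all $f_1,\dots,f_m\in\mathcal C_n$, exactly one of the following holds.

(i) $(\exists x\in D^n)$ $f_i(x)<0$, $i=1,\dots,m$.

(ii) $(\exists\lambda\in\mathbb R^m_+\setminus\{0\})$ $(\forall x\in D^n)$ $\sum_i\lambda_if_i(x)\ge0$.

A map $\rho$ from a subset of $D$ to $D$ is *improving* if $f(\rho(x))\le f(x)$ for every $f\in\mathcal C$, wherever the left side is defined.

**Definition 2.3.** A class on a compact interval $D$ is ***convexifiable*** if there are a map $\sigma:[0,1]\to D$, either constant or a homeomorphism onto its image $J$, and an improving map $\rho:D\to J=\sigma([0,1])$, such that $f(\sigma(u_1),\dots,\sigma(u_n))$ is convex on $[0,1]^n$ for all $n$ and all $f\in\mathcal C_n$.

**Example 2.1.** For $f(x)=\frac12x^TAx+b^Tx+c$, put
$$H_f=\begin{pmatrix}A&b\\ b^T&2c\end{pmatrix}.$$
The functions for which $H_f$ is a Z-matrix, that is, has nonpositive off-diagonal entries, form a class. On $[-1,1]$ it is convexifiable with $\rho(x)=|x|$ and $\sigma(u)=\sqrt u$. The class generated by the posynomials on $[1,2]$ is convexifiable with $\rho(x)=x$ and $\sigma(u)=2^u$.

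An *$N$-mean* is a map $B:D^N\to D$ such that
$$f(B(x^1,\dots,x^N))\le\frac1N\sum_{k=1}^Nf(x^k)\qquad(f\in\mathcal C_n,\ x^k\in D^n).\tag{2.1}$$
More generally, call $R\subset D^N\times D$ *admissible* if $f(z)\le\frac1N\sum_kf(x^k)$ for all $f\in\mathcal C_n$ whenever $((x_i^1,\dots,x_i^N),z_i)\in R$ for every $i$. By continuity, the closure of an admissible set is admissible. Any selection from an admissible set satisfies (2.1) on its domain.

The next two lemmas adapt the indicator construction and the notion of a core from constraint satisfaction [12, 20] to compact domains.

**Lemma 2.1.** *For a class on a compact space $D$, the following are equivalent.*

(a) *The class has the Gordan property.*

(b) *There is an $N$-mean for every $N$.*

(c) *There is a $2$-mean.*

(d) *For all $f_1,\dots,f_m\in\mathcal C_n$, the set $\Omega=\{(f_1(x),\dots,f_m(x)):x\in D^n\}+\mathbb R^m_+$ is convex.*

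*Proof.* (a) ⇒ (b). Regard the values $B(a)$, $a\in D^N$, as unknowns. Take finitely many instances of (2.1) and $\varepsilon>0$. In each instance, the left side minus the right side minus $\varepsilon$ is a member of the class in finitely many unknowns. Its average over the $N$ assignments $B(a)=a_k$ is $-\varepsilon$. Hence alternative (ii) fails for these functions, and (i) holds. Compactness of $D^{D^N}$ now gives a map satisfying all instances of (2.1).

(b) ⇒ (c) is immediate. Under (c), the closed set $\Omega$ is midpoint convex, which gives (d). Under (d), if (i) fails, separating $\Omega$ from $-\operatorname{int}\mathbb R^m_+$ gives (ii). Statements (i) and (ii) never hold together. □

For $K\subset D$, a *$K$-section* is a function $a\mapsto f(a,c)$ on $K$, where $f\in\mathcal C_n$ and $c\in K^{n-1}$. For $a,b\in K$, write $a\preceq b$ if $g(a)\le g(b)$ for all $K$-sections $g$, and $a\sim b$ if also $b\preceq a$. Variables can be permuted, so changing one coordinate at a time shows that
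$$x,y\in K^n,\quad x_i\preceq y_i\ \text{ for all } i\quad\Longrightarrow\quad f(x)\le f(y)\ \text{ for all } f\in\mathcal C_n.\tag{2.2}$$

**Lemma 2.2.** *Let $\mathcal C$ have the Gordan property on a compact space $D$. There are a compact set $K\subset D$ and an improving map $\rho:D\to K$ such that, for every $N$, some $B_N:K^N\to K$ satisfies (2.1) on $K$ and $B_N(a,\dots,a)=a$ for all $a\in K$. In particular, (2.1) holds for $B_N$ and every $K$-section.*

*Proof.* Choose a countable dense set $S\subset D$ and a sequence $(f_j)$ in $\mathcal C$ containing a uniformly dense subset of each $\mathcal C_n$. For each $j$ and each tuple $x$ from $S$ of the appropriate length, choose $w_{j,x}>0$ so that $\sum w_{j,x}\|f_j\|_\infty<\infty$. The improving maps $S\to D$ form a nonempty compact subset of $D^S$. Let $e$ minimize $\sum w_{j,x}f_j(e(x))$ among them, and let $K$ be the closure of $e(S)$. A selection from the closure of the graph of $e$ is an improving map $\rho:D\to K$.

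Let $B$ be an $N$-mean followed by $\rho$, and put $h(a)=B(a,\dots,a)$. Since $h$ is improving, the minimality of $e$ forces $f(h(x))=f(x)$ for all $x\in e(S)^n$ and $f\in\mathcal C_n$. Let $R\subset K\times K$ be the closure of $\{(a,h(a)):a\in e(S)\}$. Then
$$f(x)=f(y)\quad\text{whenever }(x_i,y_i)\in R\text{ for all }i.\tag{2.3}$$
Let $k:K\to K$ be a selection from $R$, and define
$$d(a,b)=\sum_j2^{-j}\min\{1,\ \max_c|f_j(a,c)-f_j(b,c)|\},$$
where $c$ ranges over tuples from $K$. This is a continuous pseudometric on $K$ that vanishes exactly when $a\sim b$. By (2.3), $d(k(a),k(b))\ge d(a,b)$.

Fix $z\in K$. For $j<l$ we have $d(z,k^{l-j}(z))\le d(k^j(z),k^l(z))$, and compactness allows the right side to be made arbitrarily small. Thus $z$ is a $d$-limit of points of $k(K)$. Since $R$ is compact, there is $(a,b)\in R$ with $b\sim z$. Consequently
$$R'=\{(x,a)\in K^N\times K:\ (a,b)\in R\text{ for some }b\sim B(x)\}$$
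projects onto $K^N$. It is admissible by (2.2) and (2.3), and it contains $((a,\dots,a),a)$ for $a\in e(S)$. Its closure contains these pairs for all $a\in K$. Take for $B_N$ a selection from the closure that uses them. □

We also need a test for convexity that ignores null sets. A quadratic polynomial $Q$ *touches $F$ from above* at $y$ if $Q(y)=F(y)$ and $Q\ge F$ near $y$. The proof follows that of Jensen's lemma [6, Lemma A.3], with separate convexity in place of semiconvexity.

**Lemma 2.3.** *Let $F$ be continuous on an open box in $\mathbb R^n$ and convex in each variable separately. Suppose that, for almost every $y$, every quadratic polynomial touching $F$ from above at $y$ is convex. Then $F$ is convex.*

*Proof.* Otherwise there are a segment and an affine function $\ell$ such that $F-\ell$ vanishes at the endpoints and equals $3\delta>0$ at some point between them. Use affine coordinates $(s,z)$ in which the segment is $\{|s|\le1,\ z=0\}$. Put
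$$W=\{|s|\le1,\ |z|\le\eta\},\qquad Q=\ell+\delta(1-s^2)+\Lambda|z|^2.$$
Choose $\eta$ small and then $\Lambda$ large, so that $F-Q<\delta$ on $\partial W$. Note that $\max_W(F-Q)\ge2\delta$ and that $Q$ is not convex.

Let $F_k$ be mollifications converging uniformly to $F$ on $W$. They are separately convex, so $\Delta F_k\ge0$. There is $r>0$ such that, for large $k$ and $|\xi|\le r$, both $F_k-Q-\xi^Ty$ and $F-Q-\xi^Ty$ attain their maxima over $W$ only in the interior. Let $A_k$ be the compact set of maximizers of the former functions as $\xi$ varies.

The gradient of $F_k-Q$ maps $A_k$ onto the ball of radius $r$. On $A_k$, the matrix $\nabla^2(Q-F_k)$ is positive semidefinite with trace at most $\Delta Q$, so its determinant is bounded independently of $k$. By the area formula, the measures of the $A_k$ are bounded below by a positive constant. Hence the points lying in infinitely many $A_k$ form a set of positive measure. Each such point maximizes $F-Q-\xi^Ty$ over $W$ for some $|\xi|\le r$. So a nonconvex quadratic polynomial touches $F$ from above there, a contradiction. □

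## 3 Systems of Inequalities in Scalar Variables

In this section we construct the change of variable. We first find paths along which all sections are convex, and then reparametrize them to obtain joint convexity.

### 3.1 Continuous Systems

For the next two lemmas, let $\mathcal C$ have the Gordan property on a compact space, and let $K$ be given by Lemma 2.2. Choose a sequence $(g_j)$ that is uniformly dense among the $K$-sections bounded by $1$ in absolute value, and put
$$X=\{(g_1(a),g_2(a),\dots):a\in K\}\subset[-1,1]^{\mathbb N}.$$
Then $X$ is the compact quotient $K/{\sim}$, and $\preceq$ becomes the coordinatewise order $\le$. By (2.2), the members of $\mathcal C_n$ define continuous functions on $X^n$.

Lemma 2.2 gives a map $M:X^2\to X$ with
$$f(M(x,y))\le\tfrac12(f(x)+f(y))\tag{3.1}$$
for all members of $\mathcal C$ and all sections. Taking a Borel selection from the closure of its graph, we may assume that $M$ is Borel.

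Let $P$ be the set of minimal points of $X$. Every point of $X$ lies above a point of $P$: minimize $\sum_j 2^{-j}z_j$ over the points $z$ below it. Fix a representative in $K$ for each point of $X$. By (2.2), there is an improving map from $D$ into the representatives of $P$.

The proof of the next lemma uses chains in which each point is a mean of its neighbours, a device familiar from metric geometry (cf. [2]).

**Lemma 3.1.** *Let $a,b\in P$ be distinct. There is an injective continuous path $\gamma:[0,1]\to\overline P$ from $a$ to $b$ along which every section is convex. For each $s\in(0,1)$, some coordinate of $\gamma$ has slope bounded below by a positive constant on $[s,1]$, and some coordinate has slope bounded above by a negative constant on $[0,s]$. In particular, distinct points of $\gamma((0,1))$ are incomparable.*

*Proof.* Let $C$ be the closed convex hull of $X$ in $[-1,1]^{\mathbb N}$. The points of the cube lying above some point of $X$ form a closed set, which is convex by (3.1). Thus every minimal point of $C$ belongs to $P$.

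For $\varepsilon>0$ and $c\in C$, let $\Pi_\varepsilon(c)$ minimize
$$\sum_j2^{-j}\exp\big((z_j-c_j)/\varepsilon\big)\quad\text{over }z\in C.$$
The objective is jointly continuous, strictly convex in $z$, and strictly increasing in each $z_j$. So $\Pi_\varepsilon$ is continuous and takes values in $P$. Comparison with $z=c$ gives $\Pi_\varepsilon(c)_j\le c_j+j\varepsilon$.

By Schauder's fixed point theorem on $C^{N-1}$, there are points $z^0=a,z^1,\dots,z^N=b$ with $z^k=\Pi_\varepsilon(\frac12(z^{k-1}+z^{k+1}))$ for $0<k<N$. Letting $\varepsilon\to0$ along a subsequence, we obtain points of $\overline P$ with $2z^k\le z^{k-1}+z^{k+1}$.

Take $N=2^l$, place $z^k$ at time $k/N$, and pass to a diagonal subsequence. This defines $\gamma$ on the dyadic rationals, with bounded convex coordinates. It extends continuously to $(0,1)$. Its limit at $0$ exists and is at most $a$, so it equals $a$ by minimality. The same holds at $1$. By density of the $g_j$, all sections are convex along $\gamma$.

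Let $0<s<1$. If $\gamma(s)\le a$, then $\gamma(s)=a$, and convexity gives $b\ge a$, contrary to the minimality of $b$. So $\gamma_j(s)>\gamma_j(0)$ for some $j$, and this coordinate has the required positive slope on $[s,1]$. The argument at $b$ is symmetric. Incomparability and injectivity follow. □

The following lemma is the main step. A finite graph is understood as a topological space.

**Lemma 3.2.** *Suppose that $X$ is homeomorphic to a subset of a finite graph. Let $\gamma_1,\dots,\gamma_p$ be paths given by Lemma 3.1. They have reparametrizations $\sigma_1,\dots,\sigma_p$, by increasing homeomorphisms of $[0,1]$, such that*
$$f(\sigma_{l_1}(u_1),\dots,\sigma_{l_n}(u_n))$$
*is convex on $[0,1]^n$ for all $f\in\mathcal C_n$ and all indices $l_1,\dots,l_n$.*

*Proof.* Regard $X$ as a subset of the graph, and let $\gamma$ be any of the paths.

*Step 1: The mean of nearby points stays on the path.* Let $t\in(0,1)$ be such that $z=\gamma(t)$ is not a vertex. This excludes finitely many $t$. For small $\eta$, the arc $A=\gamma((t-\eta,t+\eta))$ is open in the graph and has boundary $\{\gamma(t\pm\eta)\}$.

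We claim that $z\in P$. Otherwise choose $z'\in P$ with $z'\le z$ and $z'\ne z$. By incomparability, $z'\notin A$. Since $z\in\overline P$, there are points $y^k\in P\cap A$ converging to $z$. The path of Lemma 3.1 from $y^k$ to $z'$ meets the boundary of $A$. Each point of that path is at most $(1-\tau)y^k+\tau z$ for some $\tau\in[0,1]$. In the limit, $\gamma(t+\eta)\le z$ or $\gamma(t-\eta)\le z$, which contradicts incomparability.

By (3.1), every limit point of $M(\gamma(t-h),\gamma(t+h))$ as $h\to0$ is at most $z$, and so equals $z$. Likewise $M(z,z)=z$. For small $h\ne0$ we can therefore write
$$M(\gamma(t-h),\gamma(t+h))=\gamma\big(t+\tfrac12h^2m(t,h)\big).\tag{3.2}$$
Put $m=0$ wherever (3.2) does not define it. Then $m$ is a Borel function.

*Step 2: An integrable bound.* Let $G=g\circ\gamma$ for a section $g$. Being convex, $G$ has a second-order expansion at almost every $t$. At such a point, if Step 1 applies, (3.1) and (3.2) give
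$$G(t)+\tfrac12h^2m(t,h)G'(t)\le\tfrac12\big(G(t-h)+G(t+h)\big).$$
Hence
$$m(t,h)G'(t)\le G''(t)+o(1)\qquad(h\to0).\tag{3.3}$$
On a compact subinterval of $(0,1)$, Lemma 3.1 provides two such functions with $G_1'\ge c$ and $G_2'\le-c$ for some $c>0$. There
$$\limsup_{h\to0}|m(t,h)|\le\big(G_1''(t)+G_2''(t)\big)/c$$
almost everywhere, and the right side is integrable. So there is a locally integrable Borel function $w\ge1$ on $(0,1)$ with $\limsup_{h\to0}|m(t,h)|<w(t)$ almost everywhere. Truncate $m(t,h)$ to $[-w(t),w(t)]$. For almost every $t$, (3.2) still holds for all small $h$.

*Step 3: Averaging over scales.* For $T=1,2,\dots$, let $\pi_T$ be the probability measure $dh/(2T|h|)$ on $e^{-2T}\le|h|\le e^{-T}$. For bounded Borel $\phi$ and $v\ne0$,
$$\Big|\int\phi(vh)\,d\pi_T(h)-\int\phi(h)\,d\pi_T(h)\Big|\le\frac{2\,\big|\log|v|\big|}{T}\,\sup|\phi|.\tag{3.4}$$
The functions $w(t)^{-1}\int m(t,h)\,d\pi_T(h)$ are bounded in $L^2(0,1)$. Apply weak compactness and Mazur's lemma to all $p$ paths together, and pass to an almost everywhere convergent subsequence. We obtain measures $\nu_k$, each a convex combination of measures $\pi_T$ with $T\ge k$, such that for each path $\int m(t,h)\,d\nu_k(h)$ converges almost everywhere to a function $\psi(t)$ with $|\psi|\le w$. By (3.4), for almost every $t$,
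$$\lim_{k\to\infty}\int m(t,vh)\,d\nu_k(h)=\psi(t)\quad\text{for every }v\ne0.\tag{3.5}$$

Define
$$\Psi(t)=\int_{1/2}^t\psi,\qquad U(t)=\int_{1/2}^te^{\Psi},\qquad \sigma=\gamma\circ U^{-1}\ \text{ on }I=U((0,1)).$$
Then $U$ is a $C^1$ diffeomorphism onto the open interval $I$, and $U''=\psi U'$ almost everywhere.

*Step 4: Separate convexity.* Integrating (3.3) against $\nu_k$ gives $\psi G'\le G''$ almost everywhere. Since $G$ is convex, $dG'\ge G''\,dt$ as measures. Therefore
$$d(e^{-\Psi}G')=e^{-\Psi}(dG'-\psi G'\,dt)\ge0.$$
Thus $G'/U'$ is nondecreasing, which means that $g\circ\sigma$ is convex on $I$.

*Step 5: Joint convexity.* Fix $f\in\mathcal C_n$ and a path for each coordinate. A subscript $i$ now refers to the path chosen for coordinate $i$. By Step 4,
$$F(y)=f(\sigma_1(y_1),\dots,\sigma_n(y_n))$$
is separately convex. For almost every $y$, each $t_i=U_i^{-1}(y_i)$ satisfies the conclusions of Step 1, the truncated form of (3.2), (3.5), and $U_i''(t_i)=\psi_i(t_i)U_i'(t_i)$. Let $Q$ touch $F$ from above at such a point, and put $\xi=\nabla Q(y)$.

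The function $E(z)=F(y+z)-F(y)-\xi^Tz$ is separately convex and is at most a constant times $|z|^2$ near $0$. Since $0=E(0)\le2^{-n}\sum E(\pm z_1,\dots,\pm z_n)$, it follows that
$$F(y+z)=F(y)+\xi^Tz+O(|z|^2).\tag{3.6}$$

Fix $v\in\mathbb R^n$ and put $d_i=v_iU_i'(t_i)$. Define points $y^+,y^-,y^0$ by
$$y_i^\pm=U_i(t_i\pm hv_i)=y_i\pm hd_i+\tfrac12h^2v_id_i\psi_i(t_i)+o(h^2),$$
$$y_i^0=U_i\big(t_i+\tfrac12h^2v_i^2m_i(t_i,hv_i)\big)=y_i+\tfrac12h^2v_id_im_i(t_i,hv_i)+o(h^2).$$
By (3.1) and (3.2), $F(y^0)\le\frac12(Q(y^+)+Q(y^-))$ for small $h$. Expanding both sides, with (3.6) on the left, gives
$$d^T(\nabla^2Q)d\ \ge\sum_{i:\,v_i\ne0}\xi_iv_id_i\big(m_i(t_i,hv_i)-\psi_i(t_i)\big)-o(1).$$
Integrate against $\nu_k$ and let $k\to\infty$. By (3.5), $d^T(\nabla^2Q)d\ge0$. As $d$ is arbitrary, $Q$ is convex. Lemma 2.3 now shows that $F$ is convex.

*Step 6: The endpoints.* Along each $\sigma$, some bounded convex coordinate has positive slope somewhere, and some has negative slope somewhere. So $I$ is bounded. Rescale it affinely to $(0,1)$ and extend $\sigma$ by the endpoints of $\gamma$. Convexity extends to the closed cube by continuity. □

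**Theorem 3.1. (Change of Variable Theorem)** *Let $\mathcal C$ be a class on a compact interval $D$ such that $\mathcal C_1$ separates the points of $D$. Then $\mathcal C$ has the Gordan property if and only if it is convexifiable.*

*Proof.* If $\mathcal C$ is convexifiable, write $\rho(x)=\sigma(u(x))$. Then $\sigma(\frac12(u(x)+u(y)))$ is a $2$-mean, and Lemma 2.1 applies.

Conversely, suppose that $\mathcal C$ has the Gordan property. The $K$-sections separate the points of $K$, so we identify $X$ with $K\subset\mathbb R$. There is an improving map $\rho:D\to P$. If $P$ is a single point, take $\sigma$ constant.

Otherwise choose $a_k<b_k$ in $P$ so that every point of $P$ lies in $[a_k,b_k]$ for large $k$. Lemma 3.2 gives increasing homeomorphisms $\sigma_k:[0,1]\to[a_k,b_k]\subset K$ such that all $f\circ\sigma_k$ are convex. By Helly's selection theorem, we may assume that $\sigma_k$ converges pointwise to a nondecreasing map $\sigma$ into $K$. All $f\circ\sigma$ are convex. For each section $g$, the convex function $g\circ\sigma$ is continuous on $(0,1)$. As sections separate points, $\sigma$ is continuous there too. Redefine $\sigma(0)$ and $\sigma(1)$ as one-sided limits, which preserves convexity.

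Let $z\in P$. Write $z=\sigma_k(t_k)$ and pass to a subsequence with $t_k\to t$. If $0<t<1$, then $z=\sigma(t)$. If $t=0$, convexity on $[t_k,1]$ gives $g_j(\sigma_k(s))\le g_j(z)+2s$ for each $s>0$ and all large $k$. Hence $\sigma(0)\preceq z$, and $\sigma(0)=z$ by minimality. The case $t=1$ is symmetric. Thus $P\subset\sigma([0,1])$.

If $\sigma$ were constant on a nontrivial interval, its value there would minimize every section along $\sigma$. That value would lie below every point of $P$, which is impossible since $P$ has at least two points. So $\sigma$ is a homeomorphism onto its image. □

When the class can express upper and lower bounds on a variable, neither compactness nor the map $\rho$ is needed.

**Corollary 3.1.** *Let $D\subset\mathbb R$ be any nondegenerate interval. Suppose that $\mathcal C_1$ contains a strictly increasing function $p$ and a strictly decreasing function $q$. Then $\mathcal C$ has the Gordan property if and only if there is a homeomorphism $\sigma$ from an interval onto $D$ such that $f\circ\sigma$ is convex for every $f\in\mathcal C$.*

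*Proof.* Sufficiency is the alternative theorem for convex functions [9].

For necessity, let $a<b$ in $D$. Suppose that a system $f_i<0$ has no solution in $[a,b]^n$, and add the inequalities $p(x_j)<p(b)$ and $q(x_j)<q(a)$. The enlarged system has no solution in $D^n$. The added inequalities are solvable by themselves, so the resulting multipliers of the $f_i$ are not all zero. Hence the Gordan property holds on $[a,b]$. Because of $p$ and $q$, the only improving map is the identity, so Theorem 3.1 holds with $J=[a,b]$.

Exhaust $D$ by increasing intervals $[a_k,b_k]$. Let $u_k$ be the inverses of the corresponding changes of variable, normalized affinely by $u_k(a_1)=0$ and $u_k(b_1)=1$. For $x<y<z$, convexity of $p$ and $q$ in $u_k$ gives
$$\frac{q(z)-q(y)}{q(y)-q(x)}\le\frac{u_k(z)-u_k(y)}{u_k(y)-u_k(x)}\le\frac{p(z)-p(y)}{p(y)-p(x)}.$$
So each increment $u_k(y)-u_k(x)$ stays bounded away from $0$ and $\infty$. A subsequence converges pointwise to a strictly increasing function $u$. It obeys the same bounds and is therefore continuous. The $u_k$-midpoints converge to the $u$-midpoints, so every $f\circ u^{-1}$ is convex. □

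The next two examples show that the separation hypothesis cannot simply be dropped, and that the restriction to scalar variables matters.

**Example 3.1.** Let $(h_1,h_2)$ map $[0,1]$ continuously onto the unit square. The class $\langle\pm h_1,\pm h_2\rangle$ has the Gordan property, because the sets in Lemma 2.1(d) are polyhedra. If it were convexifiable, $(h_1,h_2)\circ\sigma$ would be an affine map from $[0,1]$ onto the square.

**Example 3.2.** Let $D$ be a closed disc in the hyperbolic plane, with distance $d$. Consider the class generated by $d(x_1,x_2)$ and the functions $d(x_1,c)$, $c\in D$. The geodesic midpoint $M$ is a $2$-mean, and the only improving map is the identity. A parametrization of $D$ by a convex set that made $d$ jointly convex would preserve midpoints. This would force
$$M(M(a,b),M(a,c))=M(a,M(b,c)).$$
The identity fails for an isosceles triangle with apex $a$, legs $s$ and apex angle $2\alpha\in(0,\pi)$, because its height $\operatorname{artanh}(\cos\alpha\tanh s)$ is strictly concave in $s$.

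### 3.2 Polynomial Systems

For polynomials, a characterization is available without any separation hypothesis. Say that $\mathcal C$ *distinguishes points* if, for all $a\ne b$ in $D$, there are $f\in\mathcal C$ and a tuple $c$ from $D$ with $f(a,c)\ne f(b,c)$.

**Theorem 3.2.** *Let $\mathcal C$ be a class of polynomials on a compact interval $D$.*

(a) *$\mathcal C$ has the Gordan property if and only if there are an improving map $\rho:D\to D$ and, for all $a,b\in\rho(D)$, maps $\sigma_{ab}:[0,1]\to D$ with $\sigma_{ab}(0)=a$ and $\sigma_{ab}(1)=b$, such that all the functions*
$$f(\sigma_{a_1b_1}(u_1),\dots,\sigma_{a_nb_n}(u_n)),\qquad f\in\mathcal C_n,$$
*are convex on $[0,1]^n$.*

(b) *If $\mathcal C$ distinguishes points, it has the Gordan property if and only if it is convexifiable.*

*Proof.* The condition in (a) gives the $2$-mean $\sigma_{\rho(x)\rho(y)}(\frac12)$. Sufficiency in (b) is proved as in Theorem 3.1.

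Assume the Gordan property. If $P$ is a single point, both conclusions hold with constant maps. Otherwise $K$ is infinite by Lemma 3.1. Expand each member of the class as $f(a,c)=\sum_\alpha h_{f,\alpha}(a)c^\alpha$. Since $K$ is infinite, $a\sim b$ holds exactly when $h_{f,\alpha}(a)=h_{f,\alpha}(b)$ for all $f$ and $\alpha$. In case (b), the $K$-sections therefore separate the points of $K$, and the proof of Theorem 3.1 applies unchanged.

In general, Hilbert's basis theorem shows that finitely many of these equations suffice, say $H(a)=H(b)$ for a polynomial map $H$. Then $X$ is homeomorphic to $H(K)\subset H(D)$. The set $H(D)$ is compact and semialgebraic of dimension at most one, so it is a finite graph.

Lemma 3.2 gives the required maps for any finite set of pairs of distinct points of $P$. The endpoint conditions and convexity inequalities are closed under pointwise convergence, so Tychonoff's theorem gives maps for all such pairs at once. Take $\sigma_{aa}$ constant, which amounts to fixing a coordinate at an endpoint of another curve. Finally, replace points of $X$ by their representatives in $K$. □

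### 3.3 Global Optimality Conditions

Consider the problem
$$(CP)\qquad\min f_0(x)\quad\text{s.t. } f_i(x)\le0,\ i=1,\dots,m,\quad x\in D^n,$$
where $f_0,\dots,f_m\in\mathcal C_n$. A feasible point $\bar x$ is a global minimizer whenever there is $\lambda\in\mathbb R^m_+$ such that
$$\lambda_if_i(\bar x)=0\ \text{ for all } i,\qquad \bar x\ \text{minimizes}\ f_0+\sum_i\lambda_if_i\ \text{on } D^n.\tag{3.7}$$
We can now say for which classes this condition is also necessary.

**Corollary 3.2.** *Let $\mathcal C$ satisfy the hypotheses of Theorem 3.1 or of Theorem 3.2(b). Condition (3.7) characterizes the global minimizers of every problem (CP) with a Slater point if and only if $\mathcal C$ is convexifiable.*

*Proof.* Let $\mathcal C$ be convexifiable and let $\bar x$ be a global minimizer. Apply the Gordan property to $f_0-f_0(\bar x),f_1,\dots,f_m$. The Slater point makes the first multiplier positive, and dividing by it gives (3.7).

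Conversely, let $f_1<0,\dots,f_m<0$ be unsolvable, with every proper subsystem solvable. If $m=1$, then $f_1\ge0$. Otherwise, for small $\varepsilon>0$, the problem of minimizing $f_1$ subject to $f_i+\varepsilon\le0$, $i\ge2$, has a Slater point and a nonnegative minimum. By (3.7), $f_1+\sum_{i\ge2}\lambda_i(f_i+\varepsilon)\ge0$ on $D^n$. Normalize the coefficients to have sum one and let $\varepsilon\to0$. This proves the Gordan property, and hence convexifiability. □

## 4 Systems of Quadratic Inequalities

In this section we specialize to quadratic functions, where no separation hypothesis is needed.

**Corollary 4.1.** *A class of quadratic functions on a compact interval has the Gordan property if and only if it is convexifiable.*

*Proof.* By Theorem 3.2(b), we may assume that the class fails to distinguish two points $a\ne b$. Comparing coefficients shows that every member has the form $\alpha_0+\sum_i\alpha_i(x_i-c)^2$, where $c=(a+b)/2$. Let $e$ be an endpoint of $D$ farthest from $c$. The class is convexifiable with $\sigma(u)=c+(e-c)\sqrt u$, where $\rho$ reflects points about $c$ to the side of $e$. It therefore also has the Gordan property. □

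If the class does not depend on the units in which the variables are measured, the possibilities can be listed.

**Theorem 4.1. (Converse of the Z-matrix Theorem)** *Let $\mathcal C$ be a class of quadratic functions on $D=\mathbb R$. Suppose that $x_1^2\in\mathcal C$, and that $f(t_1x_1,\dots,t_nx_n)\in\mathcal C_n$ whenever $f\in\mathcal C_n$ and $t_1,\dots,t_n>0$. Then $\mathcal C$ has the Gordan property if and only if at least one of the following holds.*

(a) *Every $f\in\mathcal C$ is convex.*

(b) *$H_f$ is a Z-matrix for every $f\in\mathcal C$.*

(c) *The class $\{f(-x):f\in\mathcal C\}$ satisfies* (b).

*Proof.* Sufficiency follows from [9] in case (a). In cases (b) and (c) it follows from [13, Theorem 5.2], which states that the alternative holds on $\mathbb R^n$ when all the matrices $H_{f_i}$ are Z-matrices.

Assume the Gordan property. Adding the inequalities $x_j^2<1$, as in Corollary 3.1, shows that it also holds on $[-1,1]$. Let $\rho,\sigma,J$ be given by Corollary 4.1. If $J$ is a point, then $J=\{0\}$, because $\rho(0)^2\le0$. Every member then has a local minimum at $0$, so (a) holds.

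Otherwise, after replacing $x$ by $-x$ if necessary, $J$ contains an interval of positive numbers. The function $\sigma^2$ is convex. Choose $u_0\in(0,1)$ with $\sigma(u_0)>0$ at which $\sigma^2$ has a second-order expansion. Since $\sigma^2$ is convex and strictly monotone near $u_0$, its derivative there is nonzero. So $\sigma$ has a second-order expansion at $u_0$ with $\sigma'(u_0)\ne0$. Put
$$\kappa=\sigma(u_0)\sigma''(u_0)/\sigma'(u_0)^2.$$

Let $f(x)=\frac12x^TAx+b^Tx+c$ belong to $\mathcal C$. For all $t_i>0$, the function $f(t_1\sigma(u_1),\dots,t_n\sigma(u_n))$ is convex. If $\kappa=0$, its expansion at $(u_0,\dots,u_0)$ gives $A\succeq0$, so (a) holds.

If $\kappa\ne0$, convexity in $u_i$ alone at $u_0$ gives
$$(1+\kappa)a_{ii}+\frac{\kappa}{x_i}\Big(b_i+\sum_{j\ne i}a_{ij}x_j\Big)\ge0\tag{4.1}$$
for all $x_i>0$ and all $x_j$ that are positive multiples of points of $J$. Letting $x_i\to0$, we find that
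$$\kappa\Big(b_i+\sum_{j\ne i}a_{ij}x_j\Big)\ge0.\tag{4.2}$$
If $\kappa<0$, this gives $b_i\le0$ and $a_{ij}\le0$ for $j\ne i$, which is (b).

Suppose that $\kappa>0$. Then (4.2) gives $b_i\ge0$ and $a_{ij}\ge0$, and letting $x_i\to\infty$ in (4.1) gives $a_{ii}\ge0$. If $J$ contains a negative number, (4.2) forces $a_{ij}=0$ for $j\ne i$, so $f$ is convex. If not, then $f(x)\ge f(\rho(x))\ge f(0)$ on $[-1,1]^n$, and again $f$ is convex. □

On a bounded interval, Corollary 4.1 admits other quadratic classes.

**Example 4.1.** On $D=[1,2]$, the class generated by $x_1x_2$ and $(x_1-2)^2$ is convexifiable with $\rho(x)=x$ and $\sigma(u)=2^u$. Indeed, $(e^s-2)^2$ has second derivative $4e^s(e^s-1)\ge0$ for $s\ge0$. So the class has the Gordan property, although $x_1x_2$ satisfies none of (a), (b) and (c).

## 5 Complexity of Inequality Systems

In this section the variables may be vectors. We show that the Gordan property makes a linear programming relaxation exact up to discretization, and that its failure makes feasibility hard.

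### 5.1 Symmetric Means

The iteration in the next proof is in the spirit of the barycentre construction of Es-Sahib and Heinich [7].

**Lemma 5.1.** *If a class on a compact space has the Gordan property, then for every $N$ it has an $N$-mean that is invariant under permutations of its arguments.*

*Proof.* Take $K$ and $\rho$ from Lemma 2.2. Let $B=B_{N!}$, with its arguments indexed by the symmetric group $S_N$. For $x\in K^N$ and $\pi\in S_N$, define
$$Y^0_\pi(x)=x_{\pi(1)},\qquad Y^{k+1}_\pi(x)=B\big((Y^k_{\pi\tau}(x))_{\tau\in S_N}\big).$$
By induction, each $Y^k_\pi$ with $k\ge1$ satisfies (2.1) on $K$, and $Y^k_\pi(x\circ\alpha)=Y^k_{\alpha\pi}(x)$ for $\alpha\in S_N$.

For any $K$-section $g$, the maximum over $\pi$ of $g(Y^{k+1}_\pi(x))$ is at most the average over $\pi$ of $g(Y^k_\pi(x))$. Hence the maxima and the averages converge to the same limit, and each sequence $g(Y^k_\pi(x))$ converges to that limit.

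Let $\beta$ be a cluster point of the maps $Y^k_{\mathrm{id}}$ in $K^{K^N}$. It satisfies (2.1) on $K$, and $\beta(x\circ\alpha)\sim\beta(x)$ for all $\alpha$. By (2.2), we may make $\beta$ constant on each orbit of $S_N$. Then $\beta(\rho(x_1),\dots,\rho(x_N))$ is the required mean. □

### 5.2 A Dichotomy for Approximate Feasibility

Fix $D=[0,1]^d$ and a finite set $\Gamma$ of polynomials with rational coefficients, each defined on a power of $D$. An instance of $\mathrm{Feas}(\Gamma)$ consists of a rational $\varepsilon>0$ and functions
$$f_i(x)=c_i+\sum_\alpha w_{i\alpha}\,p_\alpha(x_{\alpha(1)},\dots,x_{\alpha(r_\alpha)}),\qquad i=1,\dots,m,$$
where $p_\alpha\in\Gamma$, the $c_i$ are rational, and the $w_{i\alpha}$ are nonnegative rationals. The answer must be *yes* if the system $f_i\le0$ has a solution in $D^n$, and *no* if the system $f_i\le\varepsilon$ has none. Otherwise either answer is allowed. Put $W=\max_i\sum_\alpha w_{i\alpha}$.

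**Theorem 5.1. (Dichotomy Theorem)**

(a) *If $\langle\Gamma\rangle$ has the Gordan property, then $\mathrm{Feas}(\Gamma)$ is solvable in time polynomial in the input size and $W/\varepsilon$.*

(b) *Otherwise $\mathrm{Feas}(\Gamma)$ is NP-hard, even for a fixed $\varepsilon$ and bounded $W$.*

The rounding in (a) follows the use of symmetric operations over finite domains in [15]. The reduction in (b) adapts the segment argument of [4] to a setting where only nonnegative combinations are available.

*Proof.* (a) Choose a rational grid $D'\subset D$, of size polynomial in $1+W/\varepsilon$, such that rounding to the grid changes each $f_i$ by at most $\varepsilon$. Consider the linear program whose unknowns are probability distributions $\mu_j$ on $D'$, one for each variable, and $\mu_\alpha$ on $(D')^{r_\alpha}$, one for each term. Require that the $k$th marginal of $\mu_\alpha$ be $\mu_{\alpha(k)}$ and that
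$$c_i+\sum_\alpha w_{i\alpha}\int p_\alpha\,d\mu_\alpha\le\varepsilon,\qquad i=1,\dots,m.$$
This program has polynomial size. It is feasible if the system $f_i\le0$ is solvable.

Conversely, if it is feasible, it has a rational solution with some common denominator $N$. Write each distribution as a list of $N$ equally likely points. Let $x_j$ be the symmetric $N$-mean of the list for $\mu_j$. The $k$th coordinates of the list for $\mu_\alpha$ form a permutation of the list for $\mu_{\alpha(k)}$. So (2.1) gives
$$p_\alpha(x_{\alpha(1)},\dots,x_{\alpha(r_\alpha)})\le\int p_\alpha\,d\mu_\alpha,$$
and $f_i(x)\le\varepsilon$ for all $i$. Testing the linear program therefore solves the problem.

(b) By Lemma 2.1, the closed set $\Omega$ is not convex for some $f_1,\dots,f_m\in\langle\Gamma\rangle$ in $n$ variables. Choose distinct $a,b\in\Omega$ such that the open segment between them misses $\Omega$. Neither $a\le b$ nor $b\le a$ holds, so we can define
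$$G=\max_{i:\,a_i<b_i}\frac{f_i-a_i}{b_i-a_i},\qquad H=\max_{i:\,a_i>b_i}\frac{f_i-b_i}{a_i-b_i},\qquad E=\max_{i:\,a_i=b_i}(f_i-a_i),$$
with $E=0$ if the last index set is empty. The point $a+t(b-a)$ lies in $\Omega$ exactly when some $z\in D^n$ satisfies
$$G(z)\le t,\qquad H(z)\le1-t,\qquad E(z)\le0.\tag{5.1}$$
Thus (5.1) has solutions $z^0$ for $t=0$ and $z^1$ for $t=1$. By compactness, there is $\delta\in(0,\frac14)$ such that (5.1) has no solution for any $t\in[\frac14,\frac34]$, even when each right side is increased by $\delta$.

Given a 3-SAT formula, introduce a block $z_v\in D^n$ for each Boolean variable $v$, and impose
$$G(z_v)+H(z_v)\le1,\qquad E(z_v)\le0.$$
Give the literal $v$ the cost $H(z_v)$ and its negation the cost $G(z_v)$. For each clause, require that the three costs sum to at most $2$. Expanding the maxima turns each constraint into a bounded number of inequalities from $\langle\Gamma\rangle$. A satisfying assignment gives a solution, with $z_v=z^1$ for true variables and $z_v=z^0$ for false ones.

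Conversely, suppose that all constraints hold within $\delta$. If $G(z_v)$ and $H(z_v)$ were both below $\frac34$, then $t=\max\{G(z_v),\frac14\}$ would contradict the choice of $\delta$. Declare $v$ true exactly when $H(z_v)<\frac34$. Every false literal then has cost at least $\frac34$. Since $\frac94>2+\delta$, every clause is satisfied.

Up to substitution of variables, only finitely many inequalities $\phi\le0$ occur, and they do not depend on the formula. Replace each $\phi$ by a function $\phi'$ with rational weights and constant term such that $\phi-\delta/2\le\phi'\le\phi$. Any fixed rational $\varepsilon\in(0,\delta/2]$ completes the reduction. □

Combining Theorem 5.1 with Theorem 3.2(b) and Corollary 4.1 gives the following statement for scalar variables.

**Corollary 5.1.** *Let $\Gamma$ be a finite set of rational polynomials on $D=[0,1]$. Suppose that its members are quadratic, or that $\langle\Gamma\rangle$ distinguishes points. If $\mathrm P\ne\mathrm{NP}$, the following are equivalent.*

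(i) *$\langle\Gamma\rangle$ has the Gordan property.*

(ii) *$\langle\Gamma\rangle$ is convexifiable.*

(iii) *$\mathrm{Feas}(\Gamma)$ is solvable in time polynomial in the input size and $W/\varepsilon$.*
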